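# When Can the Subsample Bootstrap Beat the Stable Approximation to the Distribution of a Heavy-Tailed Mean?

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall and Jing showed that, in a smooth class of heavy-tailed models, the subsample bootstrap approximates the law of the sample mean less accurately than the stable limit does. We determine how far this conclusion extends. Take any non-stable law in the domain of normal attraction of a symmetric stable law with exponent $\alpha\in(0,2)$, $\alpha\ne1$, and let $d_n$ be the uniform error of the limit approximation. If the bootstrap with the best nonrandom resample size has expected uniform error at most $d_n$ for all large $n$, then
$$d_n\ge\exp\big[-\{(2\beta\log 2+o(1))\log n\}^{1/2}\big],$$
where $\beta=1/2$ for $\alpha<1$ and $\beta=1-1/\alpha$ for $\alpha>1$. The constant is best possible. On the slow side of this boundary we construct distributions for which the bootstrap is an order of magnitude more accurate than every stable law. Its gain over the limit can be of order $\log n\,\log\log\log n$ for all large $n$, but not of order $\log n\,(\log\log\log n)^{1+\epsilon}$. Apart from the constant, the boundary persists when resample size, centring and scale depend arbitrarily on the data and the competitor is the best-fitting stable law.

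*Key words and phrases:* Bootstrap, convergence rate, domain of attraction, lower bound, $m$ out of $n$ resampling, second-order accuracy, slow variation, stable law.

## 1. Introduction

The ordinary bootstrap is inconsistent for the mean of a sample attracted to a non-normal stable law. Consistency is restored by taking the resample size $m$ to be of smaller order than the sample size $n$ (Athreya (1987), Arcones and Giné (1989)). Hall and Jing (1998) asked whether this subsample bootstrap is also more accurate than the limit distribution. For inverse powers of a variable with a smooth density, and tail exponent $1<\alpha<2$, they found that it is not. The limit is in error by $n^{1-2/\alpha}$, and the best bootstrap by the larger amount $n^{-(\alpha-1)(2-\alpha)/\alpha}$.

Their comparison rests on an Edgeworth expansion in powers of $n$, and leaves open what happens elsewhere in the domain of normal attraction. Here we drop the expansion and all smoothness conditions, keeping their assumptions that the limit is symmetric and that $\alpha\neq1$. We show that the comparison changes at the convergence rate $\exp\{-c(\log n)^{1/2}\}$, and we find the critical value of $c$. If convergence to the limit is faster, even along a subsequence, then for infinitely many $n$ the bootstrap loses with every nonrandom resample size. For each smaller $c$ there is a distribution for which it wins at all large $n$. More generally, for each regular rate slower than every power of $n$, we find the best ratio of the two errors that can be sustained for all large $n$.

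The explanation is short. To make its random error small, the bootstrap must take $m/n$ smaller than a power of that error. To make its bias small, it needs the law of the mean to change little between sample sizes $m$ and $n$. If both requirements are met for every $n$, that law cannot move quickly towards its limit. Turning this into a proof requires lower bounds on the random error that hold without an expansion. For data-driven methods they must also hold for all resample sizes at once.

The closest earlier work is that of Hall and Jing, who identified the orders $(m/n)^{1/2}$ and $(m/n)^{1-1/\alpha}$ of the random error under Cramér's condition and an assumed expansion. Bickel, Götze and van Zwet (1997) and Bertail (1997) studied the loss of accuracy caused by small resamples, and its repair by the extrapolation method of Bickel and Yahav (1988). Data-driven resample sizes were treated by Bickel and Sakov (2008), and estimated norming by Bertail, Politis and Romano (1999). Cornea-Madeira and Davidson (2015) proposed resampling from a fitted stable law. The function $\exp\{(\log x)^{1/2}\}$ is a familiar borderline for the relation $\ell\{x\ell(x)\}\sim\ell(x)$ in the theory of slow variation (Bojanić and Seneta (1971)), and it arises here for a similar reason. We know of no earlier result locating the boundary for the bootstrap.

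Section 2 states the results and Section 3 proves them.

## 2. Main Results

### 2.1. Notation and summary

Let $Y,Y_1,Y_2,\ldots$ be independent with distribution $F$. Fix $0<\alpha<2$ with $\alpha\neq1$. Put $\mu=0$ if $\alpha<1$ and $\mu=E(Y)$ if $\alpha>1$, and let $G_n$ be the distribution function of $S_n=n^{-1/\alpha}\sum_{j\le n}(Y_j-\mu)$. Our only assumption on $F$ is that
$$F\text{ is not stable, and }G_n\text{ converges to the law }H\text{ with characteristic function }e^{-a|t|^\alpha},\ a>0. \tag{2.1}$$
If $F=H$ the limit is exact and there is nothing to compare.

Draw $Y_1^*,Y_2^*,\ldots$ with replacement from $Y_1,\ldots,Y_n$, whose mean is $\bar Y$. Let $\iota=1$ if $\alpha>1$ and $\iota=0$ otherwise. The subsample bootstrap estimator $\widehat G_m$ is the conditional distribution function of $m^{-1/\alpha}\sum_{j\le m}(Y_j^*-\iota\bar Y)$. With $\|\cdot\|$ the supremum norm, define
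$$d_n=\|G_n-H\|,\qquad R(m,n)=E\|\widehat G_m-G_n\|,\qquad e_n=\min_{1\le m\le n}R(m,n).$$
Thus $d_n$ and $e_n$ are the errors of the two methods when each is given the true values of the parameters it needs. Throughout,
$$\beta=\tfrac12\quad\text{if }\alpha<1,\qquad \beta=1-\alpha^{-1}\quad\text{if }\alpha>1.$$

We also compare the methods when both may be refitted. Let $\mathcal S$ be any family of nondegenerate stable laws that contains $H$ and is closed under changes of location and scale, for example the family of all of them. Put
$$\bar d_n=\inf_{\Psi\in\mathcal S}\|G_n-\Psi\|,\qquad \bar e_n=\inf_{m\ge1,\ u\in\mathbb R,\ v>0}\|\widehat G_m(u+v\,\cdot)-G_n\|.$$
The random variable $\bar e_n$ is a lower bound for the error of the subsample bootstrap under every rule for choosing resample size, centring and norming. (We complete the probability space, so that it is measurable.)

Subsection 2.2 describes the conclusions. Subsection 2.3 compares $e_n$ with $d_n$, and subsection 2.4 compares $\bar e_n$ with $\bar d_n$.

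### 2.2. Practical implications

Measure the speed of convergence by
$$\kappa=\limsup_{n\to\infty}\frac{(\log d_n)^2}{\log n}\in[0,\infty].$$
Polynomial rates give $\kappa=\infty$, and logarithmic rates give $\kappa=0$. We shall show that under (2.1),
$$\limsup_{n\to\infty}\frac{e_n}{d_n}\ \ge\ \exp\Big(\frac{\kappa}{2\beta}\Big)-1, \tag{2.2}$$
and that for every $\alpha$ and every finite $\kappa$ some $F$ gives equality. There are three consequences.

1. The bootstrap can match the order of accuracy of the limit, $e_n=O(d_n)$, only if $\kappa<\infty$.
2. It can be at least as accurate for all large $n$ only if $\kappa\le2\beta\log2$.
3. It can be second-order accurate, $e_n=o(d_n)$, only if $\kappa=0$.

Even in the last case the gain is limited. For every $F$ satisfying (2.1) and every $p>1$,
$$\limsup_{n\to\infty}\ (e_n/d_n)\,\log n\,(\log\log\log n)^p=\infty. \tag{2.3}$$
For $p=1$ there is an $F$ for which this upper limit equals $1/\beta$.

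Table 2.1 lists other cases. Every $F$ whose $d_n$ has the stated order has at least the stated ratio for infinitely many $n$. Some such $F$ has at most that ratio for all large $n$. Both assertions hold up to a factor $1+o(1)$.

**Table 2.1.** Best sustainable ratio of bootstrap error to limit error.

| Order of $d_n$ | Ratio $e_n/d_n$ |
|---|---|
| $(\log n)^{-\lambda}$, $\lambda>0$ | $\lambda(\lambda+1)\log\log n/(\beta\log n)$ |
| $\exp\{-(\log n)^\lambda\}$, $0<\lambda<\frac12$ | $(\lambda/\beta)(\log n)^{2\lambda-1}$ |
| $\exp\{-(\kappa\log n)^{1/2}\}$, $0<\kappa<\infty$ | $e^{\kappa/(2\beta)}-1$ |
| $\exp\{-(\log n)^\lambda\}$, $\frac12<\lambda<1$ | $\exp[\{\lambda/\beta+o(1)\}(\log n)^{2\lambda-1}]$ |

These results concern the percentile bootstrap. They do not cover Studentized statistics, or Hall and Jing's hybrid of $H$ and $\widehat G_m$, which can improve on the limit at polynomial rates. Subsection 2.4 shows that at such rates no tuning of the bootstrap alone can keep pace with the best-fitting stable law.

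### 2.3. Nonrandom resample sizes

We begin with the exact order of the bootstrap error. Lattice distributions are allowed.

**Theorem 2.1.** *Assume* (2.1). *There are constants $c,C,\epsilon_0>0$ such that, for all large $n$ and all $1\le m\le n$,*
$$\big|R(m,n)-\|G_m-G_n\|\big|\le C(m/n)^\beta,\qquad R(m,n)\ge c(m/n)^\beta, \tag{2.4}$$
$$d_m\le d_n+R(m,n)+C\,R(m,n)^{1+\epsilon_0}. \tag{2.5}$$
*In particular, $R(m,n)\asymp\|G_m-G_n\|+(m/n)^\beta$.*

**Remark 2.1.** *Polynomial rates.* If $d_n\asymp n^{-\lambda}$, the theorem gives $e_n\asymp n^{-\lambda\beta/(\lambda+\beta)}$. For $\alpha>1$ and $\lambda=2/\alpha-1$ this is Hall and Jing's rate.

We write slower rates as $\exp\{-L(\log n)\}$, where $L:[0,\infty)\to[0,\infty)$ has two continuous derivatives and
$$L'>0,\quad L''\le0,\qquad L'(\tau)\to0\ \text{ and }\ \tau L''(\tau)=O\{L'(\tau)\}\ \text{ as }\tau\to\infty. \tag{2.6}$$
Define
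$$q=L-\log L',\qquad g=\beta^{-1}L'q .$$

**Theorem 2.2.** *Assume* (2.1) *and* (2.6). *Suppose that $\limsup\log(1/d_n)/L(\log n)\ge1$, which is automatic if $L$ is bounded. Then*
$$\limsup_{n\to\infty}\frac{\log(1+e_n/d_n)}{g(\log n)}\ge1. \tag{2.7}$$

The bound is attained by inverse powers, as in Hall and Jing's model. The density of $X$ below is continuous at the origin but satisfies no Hölder condition there.

**Theorem 2.3.** *Let $0<\alpha<2$, $\alpha\ne1$ and $\omega\ge0$. Let $L$ be unbounded and satisfy* (2.6), *and put $\delta=e^{-L}$. Let $Y=(\operatorname{sgn}X)|X|^{-1/\alpha}$, where $X$ has density*
$$\tfrac12\big\{1+(\operatorname{sgn}x)\,\delta(-\log|x|)\cos(\omega\log|x|)\big\},\qquad 0<|x|<1.$$
*Then* (2.1) *holds, $d_n\asymp\delta(\log n)$, and there is equality in* (2.7). *The distance from $G_n$ to the set of all laws symmetric about zero is $\{1+o(1)\}d_n$. If $\omega>0$ then also $\bar d_n\asymp d_n$.*

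The proof uses a resample size $m\asymp n|\delta'(\log n)|^{1/\beta}$.

**Remark 2.2.** *Derivation of the claims in subsection 2.2.* For $L(\tau)=\{\kappa'(1+\tau)\}^{1/2}$ we have $g\to\kappa'/(2\beta)$. Taking any $0<\kappa'<\kappa$ in Theorem 2.2 gives (2.2). Taking $\kappa'=\kappa$ in Theorem 2.3 gives equality when $0<\kappa<\infty$. The choices $L=\lambda\log(1+\tau)$ and $L=(1+\tau)^\lambda$ give the rest of Table 2.1, and equality when $\kappa=0$.

Finally, let $L'(\tau)=1/\{\tau\log\tau\,(\log\log\tau)^p\}$ for large $\tau$. Then $g(\tau)\sim1/\{\beta\tau(\log\log\tau)^p\}$. If $p>1$ then $L$ is bounded, so Theorem 2.2 applies to every $F$ satisfying (2.1). As $p>1$ is arbitrary, (2.3) follows. If $p=1$ then $L$ is unbounded and Theorem 2.3 applies.

**Remark 2.3.** *Estimated limits.* If $L(\tau)=o(\tau^{1/2})$ in Theorem 2.3 then $g\to0$, because $L'(\tau)\le L(\tau)/\tau$. The bootstrap is then an order of magnitude more accurate than every symmetric law, including any obtained by estimating $\alpha$ and $a$. If also $\omega>0$, it is an order of magnitude more accurate than every stable law, however the four parameters are chosen.

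### 2.4. Data-driven resample size, centring and scale

Put $\bar\kappa=\limsup(\log\bar d_n)^2/\log n$. Since $\bar d_n\le d_n$, we have $\bar\kappa\ge\kappa$.

**Theorem 2.4.** *Assume* (2.1).

(i) *If $\bar\kappa=\infty$, then $\bar e_n/\bar d_n\to\infty$ in probability along a nonrandom subsequence.*

(ii) *If $\bar\kappa>0$, then $\bar d_n=O_p(\bar e_n)$ along a nonrandom subsequence.*

*Thus $\bar e_n=O_p(\bar d_n)$ requires $\bar\kappa<\infty$, and $\bar e_n=o_p(\bar d_n)$ requires $\bar\kappa=0$.*

**Remark 2.4.** *Sharpness.* Since $E(\bar e_n)\le e_n$, Theorem 2.3 with $\omega>0$ gives examples with $\bar e_n=O_p(\bar d_n)$ for every finite $\bar\kappa$. It also gives examples with $\bar e_n=o_p(\bar d_n)$ for $\bar\kappa=0$. We do not claim that the exact constant in (2.2) carries over to this setting.

## 3. Proofs

The letters $c$ and $C$ denote positive constants, not depending on sample or resample size, which may change from line to line. Except in the proof of Theorem 2.3 we take $\mu=0$, without loss of generality. Let $\psi$ be the characteristic function of $Y$ and $\hat\psi$ its empirical version. Write $\chi_\Psi$ for the characteristic function of a distribution $\Psi$.

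We use three standard consequences of (2.1) (Feller (1971), Chapter XVII):

- $1-\psi(t)\sim a|t|^\alpha$ as $t\to0$;
- $kE\min(1,k^{-2/\alpha}Y^2)\le C$;
- outside each neighbourhood of zero, $kP(k^{-1/\alpha}Y\in\cdot)$ converges weakly to the Lévy measure $\Pi$ of $H$, which has a positive density.

Esseen's concentration inequality (Petrov (1975), Chapter III) bounds the $\Psi$-probability of an interval of length $z$ by $C\max(z,t_0^{-1})\int_{|t|\le t_0}|\chi_\Psi|$, for any $t_0>0$. Since $|\psi(t)|\le\exp(-a|t|^\alpha/2)$ near zero,
$$\sup_xP(x\le Y_1+\cdots+Y_k\le x+z)\le C(1+z)k^{-1/\alpha}. \tag{3.1}$$
Also, $|1-\prod_j\psi(c_jt)|\le\min(2,C|t|^\alpha\sum_j|c_j|^\alpha)$. The identity $E|W|^p=C_p\int(1-E\cos tW)|t|^{-1-p}dt$ therefore gives
$$E\Big|\sum_jc_jY_j\Big|^p\le C_p'\Big(\sum_j|c_j|^\alpha\Big)^{p/\alpha},\qquad0<p<\alpha. \tag{3.2}$$

Next, $d_m\ge\bar d_m>0$ for every $m$. Indeed, a uniform limit of nondegenerate stable distribution functions is continuous, and it is stable by the convergence of types theorem. If $G_m$ were stable then $F$ would be too.

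Let $\widehat U_m$ be the conditional distribution function of $m^{-1/\alpha}\sum_{j\le m}Y_j^*$, and put $D_m=\|\widehat U_m-G_m\|$. The next four lemmas are proved at the end of the section.

**Lemma 3.1.** *There is $\gamma>\frac12$ such that, for $1\le m\le n$,*
$$\|E\widehat U_m-G_m\|\le C(m/n)^\gamma,\qquad E\max_{k\le m}D_k\le C(m/n)^{1/2}.$$

**Lemma 3.2.** *For each $\epsilon>0$ there is $\eta>0$ such that $\|\widehat U_m(u+v\,\cdot)-H\|\ge\eta$ for every sample, all $m\ge\epsilon n$, all real $u$ and all $v>0$.*

Let $I=[2^{-1/\alpha},\,2\cdot3^{1/\alpha}]$. A *test function* is a real, infinitely differentiable function $w$ supported in $I$. Put $|w|_*=\|w\|+\|w'\|+\|w''\|$ and, using the principal logarithm,
$$\Lambda_w(\Psi)=\int w(t)\log\chi_\Psi(t)\,dt.$$
For a pair $w=(w_1,w_2)$ this is read componentwise.

**Lemma 3.3.** *There is $\eta_0>0$ such that every distribution in $\mathcal V=\{\Psi:\|\Psi-H\|\le\eta_0\}$ satisfies $|\chi_\Psi/\chi_H-1|\le\frac12$ on $I$, and*
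$$|\Lambda_w(\Psi_1)-\Lambda_w(\Psi_2)|\le C|w|_*\|\Psi_1-\Psi_2\|$$
*for all $\Psi_1,\Psi_2\in\mathcal V$ and all test functions $w$.*

**Lemma 3.4.** *Let $w$ be a linearly independent pair of test functions, and put $\xi_k=\operatorname{Re}\Lambda_w(\widehat U_k)$. There are $k_0$ and $C$ such that, for $k_0\le k\le n$, $x\in\mathbb R^2$ and $z>0$,*
$$P\big(\widehat U_k\in\mathcal V,\ |\xi_k-x|\le z\big)\le C\{z^2n/k+(k/n)^{1/4}\}.$$
*The same $k_0$ and $C$ serve for all pairs sufficiently close to $w$ in supremum norm.*

### Proof of Theorem 2.1

Put $r=m/n$ and $\theta=\iota r^\beta S_n$. Then $\widehat G_m=\widehat U_m(\cdot+\theta)$, so
$$\|\widehat G_m-G_n\|=\|\widehat U_m-G_n(\cdot-\theta)\|. \tag{3.3}$$

*Step (a). First part of (2.4).* By (3.1), the quantity (3.3) differs from $\|G_m-G_n\|$ by at most $D_m+C(|\theta|+n^{-1/\alpha})$. By Lemma 3.1 and (3.2) this has expectation at most $Cr^\beta$, since $n^{-1/\alpha}\le r^{1/2}\le r^\beta$.

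*Step (b). Second part of (2.4).* For any fixed $\epsilon>0$, Lemma 3.2 gives $R(m,n)\ge\eta-d_n$ when $r\ge\epsilon$. It therefore suffices to treat $r<\epsilon$ with $\epsilon$ small.

Suppose $\alpha>1$. By tightness, some fixed bounded interval has $G_n$-probability at least $\frac12$ for all $n$. Covering it by intervals of length $|z|$ shows that $\|G_n(\cdot+z)-G_n\|\ge c\min(1,|z|)$. If $\theta'$ is an independent copy of $\theta$, then for large $n$,
$$2E\|G_m-G_n(\cdot-\theta)\|\ge E\|G_n(\cdot-\theta)-G_n(\cdot-\theta')\|\ge cE\min(1,|\theta-\theta'|)\ge cr^\beta.$$
Hence $R(m,n)\ge cr^\beta-Cr^{1/2}$, which suffices because $\beta<\frac12$.

Suppose $\alpha<1$, so that $\widehat G_m=\widehat U_m$. Fix $w$ as in Lemma 3.4. If $m<k_0$ then $R(m,n)\ge d_m-d_n-Cr^{1/2}$, which is bounded away from zero for large $n$.

If $m\ge k_0$, take $0<b<\eta_0/2$. For large $n$, the event $\|\widehat U_m-G_n\|\le br^{1/2}$ implies that $\widehat U_m\in\mathcal V$ and, by Lemma 3.3, that $|\xi_m-\operatorname{Re}\Lambda_w(G_n)|\le Cbr^{1/2}$. By Lemma 3.4 its probability is at most $C(b^2+\epsilon^{1/4})$. This is below $\frac12$ for small $b$ and $\epsilon$, and then $R(m,n)\ge\frac12br^{1/2}$.

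*Step (c). Proof of (2.5).* If $\alpha<1$, Jensen's inequality and Lemma 3.1 give
$$R(m,n)\ge\|E\widehat U_m-G_n\|\ge d_m-d_n-Cr^\gamma.$$
If $\alpha>1$, take $1<p<\alpha$. Since $H'$ and $H''$ are bounded, $|H(x-\theta)-H(x)+\theta H'(x)|\le C|\theta|^p$. Using (3.3), $E(\theta)=0$ and (3.2),
$$R(m,n)+E(D_m)+d_n\ge E\|G_m-H(\cdot-\theta)\|\ge\|G_m-EH(\cdot-\theta)\|\ge d_m-Cr^{\beta p}.$$
In both cases $d_m\le d_n+R(m,n)+Cr^{\beta(1+\epsilon_0)}$ for some $\epsilon_0>0$. Now apply Step (b). ∎

### Proof of Theorem 2.2

We work at record values of a suitable sequence, in the manner of Pólya peaks. Fix $0<b<1$. The sequence
$$u_n=\log(1/d_n)-bL(\log n)$$
is finite and unbounded above. So there are infinitely many $n$ with $u_n\ge0$ and $u_n\ge u_m$ for all $m\le n$. Consider only these $n$, and evaluate $L,L',q,g$ at $\log n$. By concavity of $L$,
$$d_n\le e^{-bL},\qquad \log(d_m/d_n)\ge bL'\log(n/m)\quad(1\le m\le n). \tag{3.4}$$

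If $\log(1+e_n/d_n)\ge g$ for infinitely many of these $n$, then (2.7) holds. Otherwise $e_n\le d_n(e^g-1)\le e^{-bL}ge^g$ for all large ones. Since $L'\to0$, we have $q\to\infty$ and $g=o(q)$. Therefore
$$\log(1/e_n)\ge bL-\log L'-\log(q/\beta)-g\ge\{b-o(1)\}q.$$
In particular $e_n\to0$.

Let $m$ attain $e_n$. By (2.4), $\log(n/m)\ge\{b-o(1)\}q/\beta$. By (3.4) and (2.5),
$$\{b^2-o(1)\}g\le\log\frac{d_m}{d_n}\le\log\Big[1+\{1+o(1)\}\frac{e_n}{d_n}\Big]\le\{1+o(1)\}\log\Big(1+\frac{e_n}{d_n}\Big).$$
The upper limit in (2.7) is thus at least $b^2$. Let $b\uparrow1$. ∎

### Proof of Theorem 2.3

Extend $\delta$ by setting $\delta(u)=\delta(0)$ for $u<0$. Put $\sigma(x)=\sin x-\iota x$ and $a=\int_0^\infty\{1-\cos(z^{-1/\alpha})\}dz$, and define
$$B_{u,\tau}(t)=\int_0^\infty\sigma(tz^{-1/\alpha})\,\delta(u-\log z)\cos\{\omega(\tau-\log z)\}\,dz.$$
Let $b_\tau(t)$ be the same integral without the factor $\delta(u-\log z)$. We have $|\sigma(x)|\le\min(1,|x|)$ if $\alpha<1$, and $|\sigma(x)|\le2\min(|x|,x^2)$ if $\alpha>1$. Hence, for all small $\epsilon\ge0$,
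$$\int_0^\infty|\sigma(tz^{-1/\alpha})|e^{\epsilon|\log z|}dz\le C\big(|t|^{\alpha(1-\epsilon)}+|t|^{\alpha(1+\epsilon)}\big). \tag{3.5}$$

Because $\delta\le1$, the function $\exp\{-a|t|^\alpha+iB_{u,\tau}(t)\}$ is the characteristic function of an infinitely divisible law $K_{u,\tau}$. Its density is bounded uniformly in $u$ and $\tau$. By Fourier inversion,
$$K_{u,\tau}(x)=H(x)-\frac1{2\pi}\int\frac{e^{iB_{u,\tau}(t)}-1}{it}\,e^{-itx-a|t|^\alpha}dt. \tag{3.6}$$
By (3.5) and (3.6), $K_{u,\tau}$ is Lipschitz in $(u,\tau)$ in supremum norm. It tends to $K_{\infty,\tau}=H$ as $u\to\infty$.

*Step (a). Approximation of $G_m$.* Let $\phi_m(t)=E\exp(itm^{-1/\alpha}Y)$. Substituting $z=m|X|$ gives
$$\begin{aligned}m\{\phi_m(t)-1\}-itm^{1-1/\alpha}\mu={}&-\int_0^m\{1-\cos(tz^{-1/\alpha})\}dz\\&+i\int_0^m\sigma(tz^{-1/\alpha})\,\delta\{\log(m/z)\}\cos\{\omega\log(m/z)\}dz.\end{aligned}$$
Extending both integrals to infinity changes the right side by at most $Cm^{-c}(|t|^{\alpha\wedge1}+t^2)$. The same bound holds for $m|\phi_m(t)-1|^2$, since $|\phi_m(t)-1|\le C|tm^{-1/\alpha}|^{\alpha\wedge1}$. So for large $m$ and $|t|\le m^{c/2}$,
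$$\chi_{G_m}(t)=\exp\{-a|t|^\alpha+iB_{\log m,\log m}(t)\}\big[1+O\{m^{-c}(|t|^{\alpha\wedge1}+t^2)\}\big].$$
The smoothing inequality (Petrov (1975), Chapter V) states that
$$\|\Psi_1-\Psi_2\|\le C\int_{-T}^T|\chi_{\Psi_1}-\chi_{\Psi_2}|\,|t|^{-1}dt+C\|\Psi_2'\|/T.$$
Taking $T=m^{c/2}$ we obtain, with a new $c$,
$$\|G_m-K_{\log m,\log m}\|=O(m^{-c}). \tag{3.7}$$

*Step (b). The leading term.* On $(0,\infty)$ we have $\delta'=-e^{-q}$, and $q'=L'-L''/L'$ is positive and tends to zero. Hence $\delta'(u-v)/\delta'(u)\to1$ as $u\to\infty$ for each $v$. This ratio is at most $C_\epsilon e^{\epsilon|v|}$ for each $\epsilon>0$. By (3.5) and dominated convergence,
$$\partial_uB_{u,\tau}(t)=\delta'(u)\{b_\tau(t)+o(1)\}, \tag{3.8}$$
uniformly in $\tau$ and locally uniformly in $t$. The expression in braces is bounded by a constant multiple of the right side of (3.5).

Differentiating (3.6) now gives $\partial_uK_{u,\tau}(x)=\delta'(u)\{A_\tau(x)+o(1)\}$, uniformly in $\tau$ and $x$, where
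$$A_\tau(x)=-\frac1\pi\int_0^\infty t^{-1}b_\tau(t)\cos(tx)e^{-at^\alpha}dt.$$
Integrating in $u$, we find that as $u\to\infty$, uniformly in $u<u'\le\infty$, $\tau$ and $x$,
$$K_{u,\tau}(x)-K_{u',\tau}(x)=\{\delta(u)-\delta(u')\}\{A_\tau(x)+o(1)\}. \tag{3.9}$$

Put $\zeta=-\alpha+i\alpha\omega$. A change of variable and the Mellin transform of the sine give, for $t>0$,
$$b_\tau(t)=t^\alpha\operatorname{Re}\big(\gamma_0e^{i\omega\tau}t^{-i\alpha\omega}\big),\qquad\gamma_0=\alpha\int_0^\infty\sigma(x)x^{\zeta-1}dx=\alpha\Gamma(\zeta)\sin(\pi\zeta/2)\ne0. \tag{3.10}$$
When $\omega=0$, $\gamma_0$ is real. So $A_\tau$ never vanishes identically. It is continuous and periodic, or constant, in $\tau$, and therefore $\|A_\tau\|\asymp1$.

From now on let $\tau=\log n$. Since $L(\tau)=o(\tau)$, (3.7) and (3.9) give
$$G_n=H+\delta(\tau)\{A_\tau+o(1)\},\qquad d_n\sim\delta(\tau)\|A_\tau\|\asymp\delta(\tau). \tag{3.11}$$
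As $|Y|\ge1$, $F$ is not stable, so (2.1) holds.

The function $A_\tau$ is even. If $\Psi$ is symmetric about zero then $\Psi-H$ is odd at its continuity points. Averaging $G_n-\Psi$ over $x$ and $-x$ gives $\|G_n-\Psi\|\ge\{1-o(1)\}d_n$, uniformly in such $\Psi$. The choice $\Psi=H$ attains $d_n$.

*Step (c). The bootstrap error.* Choose $h=q(\tau)/\beta+O(1)$ with $\omega h\in2\pi\mathbb Z$, and let $m=\lceil ne^{-h}\rceil$. Then $h\to\infty$, and $h=o(\tau)$ because $q'\to0$. Thus $m=n^{1-o(1)}$.

By (3.7), periodicity and the Lipschitz property, $\|G_m-K_{\tau-h,\tau}\|=O(n^{-c})$. Moreover,
$$n^{-c}+(m/n)^\beta=O(e^{-q(\tau)}),\qquad\delta(\tau-h)-\delta(\tau)\ge he^{-q(\tau)}.$$
So (2.4) and (3.9) imply
$$e_n\le R(m,n)\le\{1+o(1)\}\{\delta(\tau-h)-\delta(\tau)\}\|A_\tau\|.$$
Together with (3.11), this gives
$$\log(1+e_n/d_n)\le\{1+o(1)\}\{L(\tau)-L(\tau-h)\}\le\{1+o(1)\}\,hL'(\tau-h)\sim g(\tau).$$
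The last step uses $h=o(\tau)$ and $\tau L''=O(L')$. Theorem 2.2 supplies the reverse inequality for the upper limit.

*Step (d). Distance from the stable laws.* Let $\omega>0$, and choose $H_n\in\mathcal S$ with $\|G_n-H_n\|\le2\bar d_n$. Then $H_n\to H$. Since $\log|\chi_{H_n}(t)|$ has the form $-a_n|t|^{\alpha_n}$, we have $\alpha_n\to\alpha\neq1$. For large $n$, therefore, $\operatorname{Im}\log\chi_{H_n}$ is a linear combination of $1$, $t$ and $t^{\alpha_n}$ on $I$.

The functions $1$, $t$, $t^\alpha$, $t^\alpha\cos(\alpha\omega\log t)$ and $t^\alpha\sin(\alpha\omega\log t)$ are linearly independent on $I$. Choose five test functions dual to them. By (3.10), for large $n$ there is a combination $w_n$ of these, with bounded coefficients, that is orthogonal to $1,t,t^{\alpha_n}$ and has $\int w_nb_\tau=1$.

Then $\operatorname{Im}\Lambda_{w_n}(H_n)=0$. Integrating (3.8) in $u$ shows that $\operatorname{Im}\Lambda_{w_n}(K_{\tau,\tau})=\int w_nB_{\tau,\tau}\sim\delta(\tau)$. Lemma 3.3 and (3.7) now give $\delta(\tau)\le C(\bar d_n+n^{-c})$, whence $\bar d_n\asymp d_n$. ∎

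### Proof of Theorem 2.4

Fix $0<b<\bar\kappa$. Let $\mathcal N$ be the infinite set of $n$ at which $(\log\bar d_n)^2-b\log n$ is at least as large as all its earlier values. We shall prove that, for $M>0$ and $0<\rho<e^{b/2}-1$,
$$\limsup_{n\in\mathcal N}P(\bar e_n<\rho\bar d_n)\le C\Big\{\frac M{e^{b/2}-1-\rho}+\frac{\rho(1+\rho)}{M^2}\Big\}, \tag{3.12}$$
where $C$ does not depend on $b$, $\rho$ or $M$. Part (ii) follows on taking $M=\rho^{1/3}$ and letting $\rho\downarrow0$. For part (i), take $\rho=j$, $M=j^2$ and $e^{b/2}=1+j+j^3$, and choose an increasing sequence $n_j$ with $P(\bar e_{n_j}<j\bar d_{n_j})\le C/j$.

Let $n\in\mathcal N$ be large and write $d=\bar d_n$. If $\bar e_n<\rho d$, there are $m,u,v$ such that $\Psi=\widehat U_m(u+v\,\cdot)$ satisfies $\|\Psi-G_n\|<\rho d$. Since $\mathcal S$ is closed under changes of location and scale,
$$\bar d_m\le D_m+(1+\rho)d. \tag{3.13}$$

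*Step (a). Small resamples.* Suppose $m\le M^2d^2n$, and put $\lambda=\log(1/d)$. For large $n$ we have $\log(n/m)\ge\lambda$. By the definition of $\mathcal N$,
$$(\log\bar d_m)^2\le\lambda^2-b\lambda\le(\lambda-b/2)^2,$$
so $\bar d_m\ge e^{b/2}d$. By (3.13), $D_m\ge(e^{b/2}-1-\rho)d$. By Lemma 3.1 and Markov's inequality, the probability that this happens for some $m\le M^2d^2n$ is at most the first term in (3.12).

*Step (b). Localization of larger resamples.* Suppose now that $m>M^2d^2n$. Fix a linearly independent pair of test functions supported in $[1,2]$ and orthogonal to $t^\alpha$. Let $k_0$ be as in Lemma 3.4. Make the following choices in order.

- Take $0<\eta\le\eta_0/2$ such that $\|H(u+v\,\cdot)-H\|\le3\eta$ implies $|v^\alpha-1|\le\min(\rho,\frac12)$. This is possible by convergence of types.
- Take $m_0\ge2k_0$ such that $d_k\le\eta$ for all $k\ge m_0/2$.
- Take any $\epsilon>0$ with $\epsilon^{1/4}\le\eta$ and $2\epsilon^{1/4}<\min_{k\le m_0}\bar d_k$.

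By Lemma 3.1, the event $\mathcal E=\{\max_{k\le\epsilon n}D_k\le\epsilon^{1/4}\}$ has probability at least $1-C\epsilon^{1/4}$. Work on $\mathcal E$, with $n$ large.

Since $\|\Psi-H\|\le\rho d+d_n\to0$, Lemma 3.2 gives $m<\epsilon n$. By (3.13), $m>m_0$. It follows that $\|\widehat U_m-H\|\le2\eta$ and $\|H(u+v\,\cdot)-H\|\le3\eta$. Thus
$$|v^\alpha-1|\le\min(\rho,\tfrac12). \tag{3.14}$$
Let $k$ be the power of two with $m/2<k\le m$, and put $s=v(m/k)^{1/\alpha}$. Then $k\ge k_0$, $\widehat U_k\in\mathcal V$ and $\frac12\le s^\alpha\le3$.

*Step (c). Reduction to a nonrandom curve.* Choose $H_n\in\mathcal S$ with $\|G_n-H_n\|\le2d$. As before, its exponent $\alpha_n$ tends to $\alpha$. From each member of the fixed pair subtract a multiple, tending to zero, of a fixed nonzero nonnegative test function on $[1,2]$. In this way we obtain a pair $w$ orthogonal to $t^{\alpha_n}$.

Put $w^s(t)=s^{-1}w(t/s)$, and define the nonrandom plane curve
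$$J(s)=s^{-\alpha}\operatorname{Re}\Lambda_{w^s}(G_n),\qquad\tfrac12\le s^\alpha\le3.$$
With $H_n$ in place of $G_n$, this expression vanishes identically in $s$. Lemma 3.3, applied to $w^s$ and $\partial_sw^s$, therefore gives $|J|+|J'|\le Cd$. In particular the curve has length at most $Cd$.

For the $k$ and $s$ of Step (b), $|\chi_\Psi(st)|=|\hat\psi(tk^{-1/\alpha})|^m$. Hence
$$\xi_k=(k/m)\operatorname{Re}\Lambda_{w^s}(\Psi)=v^\alpha s^{-\alpha}\operatorname{Re}\Lambda_{w^s}(\Psi).$$
By Lemma 3.3 and (3.14), $|\xi_k-J(s)|\le C\rho d$.

*Step (d). Completion.* The points within $C\rho d$ of the curve can be covered by $C(1+\rho^{-1})$ nonrandom discs of radius $C\rho d$. Apply Lemma 3.4 to each disc, and sum over the powers of two $k\ge k_0$ between $M^2d^2n/2$ and $\epsilon n$. Both series are geometric. The probability of the case considered in Step (b) is therefore at most
$$C\epsilon^{1/4}+C(1+\rho^{-1})(\rho^2M^{-2}+\epsilon^{1/4}).$$
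Letting $n\to\infty$ in $\mathcal N$, and then $\epsilon\downarrow0$, gives (3.12). ∎

### Proof of Lemma 3.1

Partition the $m$ draws according to which sample index they select. Given the partition $\pi$, with block sizes $N_1,\ldots,N_l$, the selected indices form a uniformly random $l$-tuple of distinct indices. So $\widehat U_m=\sum_\pi P(\pi)V_\pi$, where $V_\pi(x)$ is the average over such tuples of the indicator of $\sum_jN_jY_{i_j}\le m^{1/\alpha}x$.

Following Hoeffding (1963), write $V_\pi$ as an average, over permutations of the sample, of empirical distribution functions built from $\lfloor n/l\rfloor\ge n/(2m)$ disjoint tuples. The empirical distribution function of $N$ independent and identically distributed variables has expected uniform error at most $CN^{-1/2}$. Hence
$$E\|\widehat U_m-E\widehat U_m\|\le C(m/n)^{1/2}.$$

For the bias, put $Q=\sum_jN_j(N_j-1)$, and let $T\le Q$ be the number of draws in blocks of size at least two. For fixed $\pi$, $EV_\pi$ and $G_m$ are the laws of $m^{-1/\alpha}(W_0+W_1)$ and $m^{-1/\alpha}(W_0+W_2)$. Here $W_0$ and $W_2$ are sums of $m-T$ and $T$ copies of $Y$, $W_1=\sum_{N_j\ge2}N_jY_j$, and the three are independent.

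Take $\alpha/2<p<\min(1,\alpha)$ and put $\gamma=p/\alpha$. If $0<T\le m/2$, then (3.1), (3.2) and the inequality $\min(1,z)\le z^p$ give
$$\|EV_\pi-G_m\|\le CE\min\{1,m^{-1/\alpha}(1+|W_1|+|W_2|)\}\le C(Q/m)^\gamma.$$
The resulting bound is trivially true when $T=0$ or $T>m/2$. The mean of $Q$ over partitions is $m(m-1)/n$, so Jensen's inequality proves the first assertion. It follows that $E(D_m)\le C(m/n)^{1/2}$.

Finally, $D_k$ is the uniform distance between the $k$-fold convolutions of the empirical distribution and of $F$. Therefore $D_{k+k'}\le D_k+D_{k'}$. Binary expansion gives $\max_{k\le m}D_k\le\sum_{2^j\le m}D_{2^j}$, and the second assertion follows. ∎

### Proof of Lemma 3.2

A degenerate law is at distance at least $\frac12$ from $H$. A nondegenerate empirical distribution has standardized fourth moment at most $n$. That of $\widehat U_m(u+v\,\cdot)$ is then at most $3+n/m\le3+1/\epsilon$.

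If the lemma failed, a sequence of laws with bounded standardized fourth moments would converge to $H$. A subsequence of their standardized versions would converge to a law of variance one. By convergence of types $H$ would have finite variance, which is false. ∎

### Proof of Lemma 3.3

We use the power series argument behind the Wiener–Lévy theorem. Let $f_0$ be a Schwartz function whose Fourier transform equals $1/\chi_H$ on $I$, and put
$$f_\Psi(x)=\int f_0(x-y)\,d(\Psi-H)(y).$$
The transform $z_\Psi$ of $f_\Psi$ equals $\chi_\Psi/\chi_H-1$ on $I$. Skorokhod's representation and continuity of translation in $L^1$ show that $\int|f_\Psi|\to0$ as $\Psi\to H$ weakly. Choose $\eta_0$ so that $\int|f_\Psi|\le\frac12$ on $\mathcal V$. This gives the first assertion.

Writing $z_1,z_2$ for $z_{\Psi_1},z_{\Psi_2}$, we have
$$\log(1+z_1)-\log(1+z_2)=(z_1-z_2)\sum_{j\ge1}\frac{(-1)^{j-1}}j\sum_{i=0}^{j-1}z_1^iz_2^{j-1-i}.$$
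The series is the transform of a complex measure of total variation at most $2$. So on $I$, $\log\chi_{\Psi_1}-\log\chi_{\Psi_2}$ equals $\chi_{\Psi_1}-\chi_{\Psi_2}$ times the transform of a measure $\nu$ of total variation at most $2\int|f_0|$.

With $W(x)=\int w(t)e^{itx}dt$, it follows that
$$\Lambda_w(\Psi_1)-\Lambda_w(\Psi_2)=\iint W(x+y)\,d(\Psi_1-\Psi_2)(x)\,\nu(dy).$$
Integrate by parts in $x$ and use $|W'(x)|\le C|w|_*(1+x^2)^{-1}$. ∎

### Proof of Lemma 3.4

Put $r=k/n$, and let $\psi$ and $\hat\psi$ have argument $tk^{-1/\alpha}$ with $t\in I$. For large $k$, $|\psi|\ge\frac12$. If $\widehat U_k\in\mathcal V$ then $|\hat\psi|\ge|\hat\psi|^k\ge\frac12\chi_H(t)\ge c$. On that event, Taylor expansion of $\frac12\log|\hat\psi|^2$ gives
$$\log|\hat\psi|=\log|\psi|+\operatorname{Re}\{(\hat\psi-\psi)/\psi\}+O(|\hat\psi-\psi|^2).$$
Thus $\xi_k$ is the sum of a nonrandom vector, a remainder bounded by $Z=Ck\int_I|\hat\psi-\psi|^2dt$, and the linear term
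$$r\sum_{j\le n}\{h_k(k^{-1/\alpha}Y_j)-Eh_k(k^{-1/\alpha}Y)\},\qquad h_k(y)=\int w(t)\operatorname{Re}\frac{e^{ity}-1}{\psi}\,dt. \tag{3.15}$$
Since $E|\hat\psi-\psi|^2=(1-|\psi|^2)/n\le C/(kn)$, we have $E(Z)\le C/n\le Cr$. Hence $P(Z>r^{3/4})\le Cr^{1/4}$.

Put $h(y)=\int w(t)(\cos ty-1)dt$. Then $|h(y)|\le C\min(1,y^2)$ and $|h_k(y)-h(y)|\le Ck^{-1}\min(1,|y|)$. Also $Eh_k(k^{-1/\alpha}Y)=\int w\operatorname{Re}(1-1/\psi)\,dt=O(1/k)$. The facts listed at the start of the section now give
$$kE|h_k(k^{-1/\alpha}Y)|^3\le C,\qquad k\operatorname{Cov}\{h_k(k^{-1/\alpha}Y)\}\to\Sigma=\int hh^{\mathsf T}d\Pi.$$

The matrix $\Sigma$ is nonsingular. Otherwise some nonzero combination $\tilde w$ of $w_1,w_2$ would satisfy $\int\tilde w(t)(\cos ty-1)dt=0$ for all $y$. Letting $y\to\infty$ would give $\int\tilde w=0$. The cosine transform of $\tilde w$ would then vanish, which is impossible.

Changing $w$ by $\epsilon$ in supremum norm changes $h_k(y)$ by at most $C\epsilon\min(1,|y|)$. So the upper bound on third moments, and a positive lower bound on the eigenvalues of $k\operatorname{Cov}$, hold uniformly near $w$ for $k\ge k_0$.

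The bivariate Berry–Esseen theorem (Bentkus (2003)) bounds the error of the normal approximation to a sum of $n$ independent and identically distributed vectors, over convex sets, by $Cn^{-1/2}$ times the standardized third absolute moment. For (3.15) this bound is $Cr^{1/2}$. The approximating normal law has density at most $C/r$. So (3.15) falls in any given disc of radius $z+r^{3/4}$ with probability at most $C(z^2/r+r^{1/2})$. Adding $P(Z>r^{3/4})$ completes the proof. ∎
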